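# Particle Thompson Sampling for Matrix-Factorization Recommendation Has Nearly Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Thompson sampling (PTS) is efficient because each round moves only the features of the current user and of the recommended item. We ask how long this can make a cold item wait for its first recommendation. We show that the wait can be a tower of exponentials whose height grows linearly with the number of items. Consequently, for any fixed number of particles, any rank $K\ge2$, at least $K$ users and $M\ge 3K$ items, the Bayesian regret of PTS under its own prior eventually exceeds $T/\log^{(h)}T$. Here the logarithm is iterated $h=\lfloor (M-3)/(K-1)\rfloor-2$ times. At rank one the regret is linear. The proof controls the interacting particles for a doubly exponential time, by combining the Feynman–Kac formula with a union bound for products of projections.

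## 1 Introduction

Kawale, Bui, Kveton, Tran-Thanh and Chawla [1] proposed PTS to handle cold start in matrix-factorization recommendation. It replaces the intractable posterior in Thompson sampling by a Rao-Blackwellized particle filter. They expressed the belief that its regret can be bounded, and gave a logarithmic bound at rank one for an idealized version that samples from the exact posterior. To our knowledge, no nontrivial regret bound, upper or lower, is known for the algorithm itself.

PTS redraws the feature vector of an item only when that item is recommended. Resampling soon makes all particles agree on the vector of an idle item, and the vector is then frozen. Exploration does not obviously stop, because the user's vector is drawn afresh and may favor the frozen item. How long does that take?

We find that the delays compound. An item that is recommended $t$ times and then abandoned leaves a frozen vector, which fixes one direction of every user's sample with precision of order $t$. Together with the current item, $K-1$ such items fix all directions. The next discovery is then a large deviation and takes $e^{\Theta(t)}$ rounds. Meanwhile the current item collects $e^{\Theta(t)}$ ratings, so it constrains the users far more tightly once it is abandoned. Every $K-1$ improvements add one exponential to the wait.

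For $K=2$, the rank used on real data in [1], our lower bound on the Bayesian regret is $T^{1-o(1)}$ with five items, $T/\log T$ with six, $T/\log\log T$ with seven, and so on. Exact Thompson sampling has Bayesian regret $\tilde O(\sqrt T)$ here, by the standard confidence-bound argument [4].

The main difficulty is that the vector of the current item is not frozen. It moves under Gibbs updates and selection, in directions that its own ratings do not identify. A force of strength $\lambda$ holds it in place, and we must follow it for as many as $\exp(e^{c\lambda})$ rounds. A union bound over rounds covers only $e^{c\lambda}$ of them.

## 2 Probabilistic Matrix Factorization

The model [2] has $N$ users and $M$ items, with independent features $U_i\sim\mathcal N(0,\sigma_u^2I_K)$ and $V_j\sim\mathcal N(0,\sigma_v^2I_K)$. A rating of item $j$ by user $i$ has law $\mathcal N(U_i^\top V_j,\sigma^2)$. By rescaling the ratings and user features, we take $\sigma=1$.

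Suppose user $i$ has rated item $j$ a total of $n_{ij}$ times, with average $\bar r_{ij}$. Given $V$, the vector $U_i$ is Gaussian with

$$\text{precision }\ \Lambda=\sigma_u^{-2}I+\sum_j n_{ij}V_jV_j^\top,\qquad \text{mean }\ \Lambda^{-1}\sum_j n_{ij}\bar r_{ij}V_j.\tag{1}$$

The law of $V_j$ given $U$ is analogous. We write $\varphi(x;\mu,s^2)$ for the normal density.

## 3 The Recommendation Bandit and PTS

Fix $R=U^*V^{*\top}$, where both factors have $K$ columns. In round $t$, an independent uniformly random user $i_t$ arrives. The learner recommends an item $j_t$ and observes $R_{i_tj_t}$ plus independent standard normal noise. Items may be recommended repeatedly. The regret is

$$CR(T)=\mathbb E\sum_{t\le T}\big(\max_jR_{i_tj}-R_{i_tj_t}\big).$$

The Bayesian regret is its average when $(U^*,V^*)$ is drawn from the prior.

PTS [1, Algorithm 1] keeps $D\ge1$ particles $(U,V)$, which we initialize independently from the prior. When user $i$ arrives, it performs three steps.

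1. **Recommend.** Pick a particle uniformly and draw $\tilde U$ from (1), using its $V$. Recommend the item $j$ with the largest *score* $\tilde U^\top V_j$, and observe the rating $r$.
2. **Resample.** Weight each particle by the predictive density of $r$ given its $V$ and the earlier ratings, with $U_i$ integrated out. Draw $D$ offspring independently according to these weights.
3. **Move.** In each offspring, redraw $U_i$ given $V$ and then $V_j$ given $U$, using all ratings including $r$.

## 4 Analysis

After relabeling, we say that items $1,\dots,m$ form a *chain* if:

- $R_{i1}<\dots<R_{im}$ for every user $i$;
- none of these entries is zero;
- any $K$ of these columns of $R$ are linearly independent.

The first condition says that the users agree on how to rank these items. The other two hold almost surely under the prior when $N\ge K$. Items outside the chain are arbitrary. Let $\Delta=\min_{i,\,j<m}(R_{i,j+1}-R_{ij})$, and write $\exp^{(h)}$ and $\log^{(h)}$ for $h$-fold iterates.

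**Theorem 1.** *Let $K\ge2$ and $D\ge1$. Suppose $R$ has a chain of length $m\ge K+2$, and put $H=\lfloor (m-3)/(K-1)\rfloor$. Let $\tau$ be the first round in which PTS recommends item $m$. There is a constant $C$ such that, for all large $x$, with probability at least $e^{-Cx^2}$,*

$$\exp^{(H)}(x)<\tau\le\exp^{(H)}(Cx)$$

*and only items $1,\dots,m-1$ are recommended before round $\tau$.*

**Corollary 1.** *Under these assumptions, for all large $T$,*

$$CR(T)\ge\Delta\,T\exp\big(-C(\log^{(H)}T)^2\big).$$

*Thus $CR(T)=T^{1-o(1)}$ if $H\ge2$, and $CR(T)\big/\big(T/\log^{(H-2)}T\big)\to\infty$ if $H\ge3$. Whenever $N\ge K$, these two conclusions also hold for the Bayesian regret, with $m=M$.*

Below, $c$ and $C$ are positive constants depending only on $U^*,V^*,\sigma_u,\sigma_v,D$. We first choose a small $\theta>0$ and then let an integer $n$ tend to infinity. The positive constants $p_\theta$ and $C_\theta$ may also depend on $\theta$, and $o(1)$ refers to $n\to\infty$.

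### 4.1 The construction

Put $z=V_2^*-V_1^*$, so that $U_i^{*\top}z\ge\Delta$ for all $i$. The cone $\{w:U_i^{*\top}w\le0\ \forall i\}$ contains $-z$ in its interior. It therefore has a facet, which lies in the hyperplane orthogonal to some $U^*_{i_0}$. No chain vector $V_j^*$ lies in that hyperplane. So we can pick a unit vector $\omega$ in the facet that is outside the span of every $K-1$ chain vectors. It satisfies $U_i^{*\top}\omega\le0$ for all $i$, with equality for $i_0$.

**Lemma 1.** *Suppose the items rated by user $i$ form a set $J$ of at least $K$ chain items. Suppose $|V_j-V_j^*|\le\eta$ and $|\bar r_{ij}-R_{ij}|\le\eta$ for $j\in J$, where $\eta\le c$. Let $\nu$ be the $K$-th largest count $n_{ij}$, and assume $\nu\ge1/\eta$.*

*Then the Gaussian (1) has mean within $C_1\eta$ of $U_i^*$, for a constant $C_1\ge1$, and $\Lambda^{-1}\preceq (C/\nu)I$. Moreover $w^\top\Lambda^{-1}w\ge c/\nu$ if $w=\omega$, or if $|w-V_k^*|\le\eta$ for a chain item $k\notin J$.*

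*Proof.* Any $K$ of the $V_j$ form a matrix with bounded inverse. Using the $K$ most rated items gives $\Lambda\succeq c\nu I$.

By Cramer's rule and the Cauchy–Binet formula, a weighted least-squares solution is a convex combination of the solutions of its nonsingular $K\times K$ subsystems [8]. Each of these is within $C\eta$ of $U_i^*$, whatever the weights. The prior term shifts the solution by at most $C/\nu$.

Finally, let $f$ be a unit vector orthogonal to the $K-1$ most rated $V_j$. Then $f^\top\Lambda f\le C\nu$ and $|f^\top w|\ge c$. Now use $w^\top\Lambda^{-1}w\ge(f^\top w)^2/f^\top\Lambda f$. ∎

Set $\eta_k=\theta^{m+1-k}$ for $K\le k\le m$, and $c_0=\Delta/(8C_1)$. We will require the initial vector of item $j$ to lie within $\eta_K$ of

$$y_j=\begin{cases}V_K^*+(K+2-j)z,& j\le K+1,\\ V_1^*+(c_0/\eta_{j-1})\,\omega,&K+2\le j\le m,\\ V_1^*,&j>m.\end{cases}$$

Suppose $|\tilde U-U_i^*|\le2C_1\theta$. A vector within $\theta$ of a point $y$ with $|y|\le C$ has score $U_i^{*\top}y+O(\theta)$. For $K+2\le j\le m$, a vector within $\eta_K$ of $y_j$ has score

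$$R_{i1}+c_0\,\tilde U^\top\omega/\eta_{j-1}+O(\theta).\tag{2}$$

This is at most $R_{i1}+\Delta/2$ whenever $|\tilde U-U_i^*|\le2C_1\eta_{j-1}$.

For $K+1\le k\le m$, call a history *$k$-ready* if PTS has just selected item $k$ for the first time and the following hold with $\epsilon=\eta_{k-1}$.

- **(R1)** Exactly the items $j<k$ have been rated. Item $j$ has $t_j\ge n$ ratings, with $n_{ij}\ge t_j/(2N)$ and $|\bar r_{ij}-R_{ij}|\le\epsilon$ for every $i$.
- **(R2)** In every particle, $|V_j-V_j^*|\le\epsilon$ for $j<k$, and $|V_j-y_j|\le\eta_K$ for $j\ge k$.
- **(R3)** For $j<k$ we have $t_{j-1}\le t_j\le\exp(C_2\epsilon^2t_{j-K+1})$, where $t_j:=t_1$ for $j\le0$.

The constant $C_2$ is fixed in the proof of Lemma 3. Its value does not depend on (R3).

**Lemma 2.** *With probability at least $\exp(-C_\theta n^2)$, PTS reaches a $(K+1)$-ready history with $t_1=\dots=t_K=Nn$.*

*Proof.* Divide the first $KNn$ rounds into $K$ equal blocks, and require the users to arrive in cyclic order. In every particle, require the following to hold within tolerance $\eta_K$:

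- each initial $V_j$ equals $y_j$, and each rating equals its mean;
- each draw of $U_i$ or $\tilde U$, including the $\tilde U$ of round $KNn+1$, equals $U_i^*$;
- each draw of $V_j$ in block $j$ equals $y_j$, except for the last, which equals $V_j^*$.

By the score estimates, item $j$ wins throughout block $j$, and item $K+1$ wins next. This holds whatever the resampling does.

Each prescribed feature draw is Gaussian, with a precision $\Lambda$ between $cI$ and $C_\theta nI$. Its mean $\mu$ satisfies $\mu^\top\Lambda\mu\le\sum r^2\le Cn$, where the sum is over the observed ratings. Its density on the prescribed ball is therefore at least $e^{-C_\theta n}$. There are $O(n)$ such draws, and the other requirements have probability at least $e^{-C_\theta n}$. ∎

### 4.2 From one item to the next

Fix a $k$-ready history with $K+1\le k<m$. Write

$$\epsilon=\eta_{k-1},\quad \eta=\eta_k=\epsilon/\theta,\quad \lambda=t_{k-K},\quad \lambda'=t_{k-K+1}.$$

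Since $K\ge2$, condition (R3) gives

$$n\le\lambda\le\lambda'\le t_{k-1}\le\exp(C_2\epsilon^2\lambda).\tag{3}$$

**Lemma 3.** *With conditional probability at least $p_\theta$, PTS recommends item $k$ for $t_k$ consecutive rounds and is then $(k+1)$-ready, where*

$$t^-:=\exp(c_2\eta^2\lambda')\le t_k\le\exp(C_2\eta^2\lambda')=:t^+.$$

To prove this, number the rounds $s=1,2,\dots$ from the first recommendation of $k$. Write $v=V_k$, $v^*=V_k^*$ and $\mu_i=R_{ik}$.

With probability at least $p_\theta$, the first rating $r_1$ is within $\epsilon$ of its mean. With conditional probability at least $D^{-D}$, all offspring in round 1 then choose the particle of largest weight. We condition on such an outcome, so that all particles share the vectors $V_j$ for $j\ne k$.

Let $\mathcal N(\hat u_i,\Sigma_i)$ be the law (1) computed from the items $j<k$ alone. By Lemma 1,

$$|\hat u_i-U_i^*|\le C\epsilon,\qquad \Sigma_i\preceq (C/\lambda)I,\qquad v^\top\Sigma_iv\ge c/\lambda\ \text{ if }|v-v^*|\le\eta.\tag{4}$$

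By (R1), we also have $\Sigma_i\preceq2N\Sigma_{i'}$ for all $i,i'$.

The *forced process* draws $\tilde U$ as usual but always recommends $k$. It agrees with PTS until another item wins. After round 1, its users and ratings are independent of the filter's randomness. Let $s_i$ and $\bar r_i(s)$ be the number and the average of user $i$'s ratings in its first $s$ rounds. Let $\mathcal A$ be the event that, for all $i$ and $s$,

$$|\bar r_i(s)-\mu_i|\le\epsilon s_i^{-1/3}\ \text{ if }s_i\ge1,\qquad s_i\ge s/(2N)\ \text{ if }s\ge N.$$

Then $\Pr(\mathcal A)\ge p_\theta$. Indeed, we can prescribe a long initial stretch, of length depending on $\theta$, with cyclic users and nearly exact averages. The Gaussian and Hoeffding tail bounds for all later $s$ then sum to less than $1/2$.

**Lemma 4.** *In the forced process, with probability at least $p_\theta$, the event $\mathcal A$ holds and every particle satisfies $|v-v^*|\le\eta$ after every round $s\le t^+$.*

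We prove this in Section 4.3.

*Proof of Lemma 3.* Put $\nu_s=\max\{\lambda,\min(s,\lambda')\}$. For fixed $\beta>0$,

$$\sum_{s\le t}e^{-\beta\nu_s}\le o(1)+te^{-\beta\lambda'}.\tag{5}$$

Suppose the conditions in Lemma 4 hold through round $s$. By Lemma 1, the next $\tilde U$ has mean within $C_1\eta$ of $U_i^*$ and covariance at most $(C/\nu_s)I$. Its variance along $\omega$ is at least $c/\lambda'$. We claim that, on the event of Lemma 4, the following three statements hold outside a set of probability $o(1)$.

*(a) Item $k$ wins all rounds up to $\lceil t^-\rceil$.* By the score estimates, it wins if $|\tilde U-U_i^*|\le2C_1\eta$. This fails with probability at most $Ce^{-c\eta^2\nu_s}$. Apply (5), taking $c_2$ small.

*(b) Item $k+1$ outscores item $k$ in some round up to $t^+$, unless some $|\tilde U-U_i^*|$ exceeds $2C_1\eta/\theta$.* By (2), it suffices that user $i_0$ arrives and $\tilde U^\top\omega\ge C\eta$ for a suitable $C$. A Gaussian lower tail bound gives this conditional probability at least $\exp(-C_2\eta^2\lambda'/2)$ in each round. This fixes $C_2$. The chance that all $\lfloor t^+\rfloor-1$ attempts fail is $o(1)$.

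*(c) In all rounds $2,\dots,\lfloor t^+\rfloor$ we have $|\tilde U-U_i^*|\le2C_1\eta/\theta$.* The failure probability in one round is at most $Ce^{-c\eta^2\nu_s/\theta^2}$. Apply (5), taking $\theta$ small.

Since $\eta/\theta=\eta_{k+1}$, statement (c) and the score estimates show that item $k$ outscores every item except possibly $k+1$. So the first winner other than $k$ is $k+1$, and $t^-\le t_k\le t^+$.

Conditions (R1) and (R2) for $k+1$ follow from Lemma 4. Condition (R3) follows from the bounds on $t_k$, since (3) gives $t_{k-1}\le t^-$ for small $\theta$. ∎

### 4.3 Confining the particles

We need a hitting bound for Gibbs updates that change over time. The following adapts Gao's union bound for products of projections [5, 6].

**Lemma 5.** *Let $\gamma$ be a finite measure on a Euclidean space. Start a Markov chain from $\gamma$, and let step $j\le L$ redraw the state from the conditional law of $\gamma$ given a $\sigma$-field $\mathcal G_j$. Let $g$ take values in $[0,1]$. The mass of the paths that visit $\{g=0\}$ is at most*

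$$\int(1-g^2)\,d\gamma+2\sum_{j\le L}\int\operatorname{Var}(g\mid\mathcal G_j)\,d\gamma .$$

*Proof.* The conditional expectations $P_j$ are orthogonal projections in $L^2(\gamma)$. So is multiplication $\chi$ by $\mathbf 1\{g>0\}$. List $\chi,P_L,\chi,\dots,P_1,\chi$ as $Q_1,Q_2,\dots$. Put $f_0=g$ and $f_l=Q_lf_{l-1}$, and let $f$ be the last of these functions.

The paths that avoid $\{g=0\}$ have mass at least $\langle g,f\rangle=\|g\|^2-X$, where $X=\langle g,g-f\rangle\ge0$. Since $\chi g=g$, the quantity $E=\sum_l\|(I-Q_l)g\|^2$ equals the sum of the variance integrals. By Cauchy–Schwarz and Pythagoras,

$$X=\sum_l\langle(I-Q_l)g,\,f_{l-1}-f_l\rangle\le\sqrt{E\,(\|g\|^2-\|f\|^2)}\le\sqrt{2EX}.$$

The last step uses $\|g\|^2-\|f\|^2=2X-\|g-f\|^2$. Hence $X\le2E$. ∎

*Proof of Lemma 4.* We treat the early rounds directly. For the later rounds, we compare the particles with a single chain to which Lemma 5 applies.

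**Step 1: the early rounds.** Let $a_0=\lceil\delta\lambda\rceil$, where $\delta=1/C_3$ and $C_3\ge1$ is chosen below. Let $\mathcal E$ be the event that, in all rounds $s\le a_0$ and all particles, the new $v$ is within $C_3\epsilon$ of $v^*$ and the new $U_i$ is within $1$ of $U_i^*$. Fix users and ratings in $\mathcal A$.

The new $U_i$ has covariance at most $\Sigma_i$ and mean

$$\hat u_i+\Sigma_iv\,\frac{\bar r_i(s)-\hat u_i^\top v}{v^\top\Sigma_iv+1/s_i}.$$

The second term is $o(1)$ in round 1. In later rounds it is at most $C\delta C_3\epsilon=C\epsilon$, provided the parent has $|v-v^*|\le C_3\epsilon$. With probability $1-o(1)$, all these draws up to round $a_0$ are within $\epsilon$ of their means. They are then within $C\epsilon$ of $U_i^*$, where $C$ does not depend on $C_3$.

The matrix $U^*$ has rank $K$, and the counts $s_i$ are comparable for $s\ge N$. The new $v$ therefore has mean within $C\epsilon+C/s$ of $v^*$ and covariance at most $(C/s)I$. Choose $C_3$ large. For $s>s_0(\theta)$, the draw misses the ball of radius $C_3\epsilon$ with probability at most $Ce^{-c\epsilon^2s}$. For large $s_0$, these probabilities sum over rounds and particles to less than $1/2$.

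Each of the $Ds_0$ earlier draws of $v$ has bounded mean and precision, so it lands in the ball with probability at least $p_\theta$. Hence $\Pr(\mathcal A\cap\mathcal E)\ge p_\theta$.

For $s\ge a_0$, define the increasing radii

$$\rho_s=\eta\,e^{-B\lambda/s}\in[\eta e^{-B/\delta},\eta].$$

We will choose $B$ large and then $\theta$ small, so that $\epsilon/\rho_s\le\theta e^{B/\delta}$ is as small as needed. The constants $c,C$ below do not depend on $B$.

Let $S$ be the first round after $a_0$ in which some particle has $|v-v^*|>\rho_s$. It remains to prove that

$$\Pr(\mathcal A\cap\mathcal E\cap\{S\le t^+\})=o(1).\tag{6}$$

From now on we fix a user sequence that satisfies the count condition in $\mathcal A$.

**Step 2: the filter predicts well until round $S$.** Suppose the user $i$ of round $s$ has $l$ earlier ratings of item $k$, with average $\bar r$. Put $q_s(r)=\varphi(r;\bar r,1+1/l)$, or $q_s\equiv1$ if $l=0$. Let $\hat p_s$ be the average of the particles' predictive densities, and set

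$$W_s=\prod_{u=2}^s\frac{\hat p_u(r_u)}{q_u(r_u)}.$$

For $l\ge1$, a particle's predictive density is $p(r)=\varphi\big(r;\bar r+\alpha,\,1+(1-\kappa)/l\big)$, where

$$\kappa=\frac1{1+l\,v^\top\Sigma_iv},\qquad\alpha=\kappa(\hat u_i^\top v-\bar r).$$

Let $\varsigma\in[1,2]$ be its variance, and put $Z=r-\bar r\sim\mathcal N(\mu_i-\bar r,1)$. Then

$$\log(q_s/p)\le\frac{\kappa Z^2}{2l}-\frac{\alpha Z}{\varsigma}+\frac{\alpha^2}2.$$

Suppose $l\ge4$ and $|\bar r-\mu_i|\le1$. Cauchy–Schwarz, the Gaussian moment generating functions and convexity of $1/x$ give

$$\log\mathbb E[q_s/\hat p_s\mid\text{past}]\le C\max_{\text{particles}}\big(\kappa/l+\alpha^2+|\alpha||\bar r-\mu_i|\big).\tag{7}$$

On $\mathcal A\cap\mathcal E$ we have $W_{8N}\ge c$, and (7) applies in all later rounds. Up to round $a_0$ we have $|\alpha|\le C\epsilon$, so the right sides of (7) sum to at most $C\epsilon^2\lambda+C\log\lambda$.

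For $a_0<u\le S$, the bounds (4) give $\kappa\le C\lambda/u$ and $|\alpha|\le C\lambda\rho_u/u$. The first and third terms of (7) sum to $O(\lambda^{2/3})$. For the second term,

$$\sum_{a_0<u\le s}\frac{\lambda^2\rho_u^2}{u^2}\le\int_0^s\frac{\lambda^2\eta^2e^{-2B\lambda/u}}{u^2}\,du+O(1)=\frac{\lambda\rho_s^2}{2B}+O(1).$$

Divide each factor $q_u/\hat p_u$ with $u>8N$ by its conditional mean. The running product is a nonnegative martingale of mean one, so it ever exceeds $e^{\epsilon^2\lambda}$ with probability at most $e^{-\epsilon^2\lambda}$. Thus on $\mathcal A\cap\mathcal E$, outside a set of probability $o(1)$,

$$W_s\ge e^{-x_s}\ \text{ for all }a_0<s\le S,\qquad x_s:=C\epsilon^2\lambda+C\lambda\rho_s^2/B.\tag{8}$$

**Step 3: reduction to one chain.** Define the finite measures

$$\gamma_s(dU,dv)=\mathcal N(dv;0,\sigma_v^2I)\prod_i\mathcal N(dU_i;\hat u_i,\Sigma_i)\prod_{i:\,s_i\ge1}\varphi\big(\bar r_i(s);U_i^\top v,1/s_i\big).$$

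In the notation of Step 2, for every real $x$,

$$\varphi(\bar r;x,1/l)\,\varphi(r_s;x,1)=q_s(r_s)\,\varphi\big(\bar r_i(s);x,1/(l+1)\big),\tag{9}$$

where the first factor is omitted if $l=0$.

Let $M_s$ be the move kernel of round $s$ multiplied by the predictive weight. By Bayes' rule, $M_s$ can be performed in three operations:

1. redraw $U_i$ given $v$ and the *earlier* ratings;
2. multiply by $\varphi(r_s;U_i^\top v,1)$;
3. redraw $v$ given $U$ and all ratings.

Hence (9) gives $\gamma_{s-1}M_s=q_s(r_s)\gamma_s$.

The stored vector of a user who has not yet rated $k$ is redrawn before it is used. We may therefore take it to be an independent draw from $\mathcal N(\hat u_i,\Sigma_i)$. Let $\pi_1$ be the resulting law of a particle after round 1. If $i$ is the first user and $p$ is the common parent's predictive density, then

$$\frac{d\pi_1}{d\gamma_1}\le\frac1{p(r_1)\,\varphi(r_1;0,1+\sigma_v^2|U_i|^2)}\le C_\theta\quad\text{on }\{|U_i-U_i^*|\le1\}.\tag{10}$$

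Let $X^d_{1:s}$ be the ancestral line of particle $d$ after round $s$. Given the ratings, for every $F\ge0$,

$$\mathbb E\Big[\frac{W_s}D\sum_dF(X^d_{1:s})\Big]=\int F\,d\pi_1\prod_{u=2}^s\frac{M_u}{q_u(r_u)}.\tag{11}$$

This is the Feynman–Kac formula for particle filters [7]. It follows by induction on $s$, because $\hat p_s(r_s)$ cancels the normalization of the resampling weights.

Cover $(a_0,t^+]$ by consecutive windows $(a,b]$ with $b=\lceil(1+1/\lambda)a\rceil$. For large $n$ we have $b\le2a$ and $\rho_b\le2\rho_a$. By (3), the number of windows is at most

$$1+2\lambda\log t^+\le e^{C\epsilon^2\lambda}.\tag{12}$$

Write $a_i$ for user $i$'s count at round $a$. Gaussian tails and a union bound show that, with probability $1-o(1)$, every window satisfies

$$\sum_ia_i(\bar r_i(a)-\mu_i)^2\le C\epsilon^2\lambda.\tag{13}$$

Fix a window. Fix ratings up to round $a$ that satisfy (13) and the conditions of $\mathcal A$ so far. By (9) with $x=\mu_i$, the true density of $r_{a+1},\dots,r_s$, for $s\le b$, is

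$$\prod_{a<u\le s}q_u(r_u)\prod_i\frac{\varphi(\bar r_i(s);\mu_i,1/s_i)}{\varphi(\bar r_i(a);\mu_i,1/a_i)}\le Ce^{C\epsilon^2\lambda}\prod_{a<u\le s}q_u(r_u).\tag{14}$$

Suppose that $S=s\in(a,b]$ and that $\mathcal E$ and (8) hold. Then $e^{x_b}W_s\ge1$. Also, some ancestral line starts in the set in (10) and has its first violation of $|v-v^*|\le\rho_u$ in this window at $u=s$.

Apply (11) to the indicator of such lines. By (10) and $\gamma_{u-1}M_u=q_u\gamma_u$, the rounds up to $a$ contribute at most $C_\theta\gamma_a$. Now integrate over the window's ratings using (14), which cancels the remaining factors $q_u$. Summing over the disjoint first violations $s$ gives

$$\Pr\big(S\in(a,b],\ \mathcal E,\ (8)\ \big|\ r_{1:a}\big)\le C_\theta\,e^{C\epsilon^2\lambda+x_b}\,\Gamma.\tag{15}$$

Here $\Gamma$ is the mass of the paths that reach $|v-v^*|>\rho_a$ during the window, for the following chain started from $\gamma_a$. In round $s$ it redraws $U_i$, *generates* the rating $r_s=U_i^\top v+\xi_s$ with standard normal $\xi_s$, and redraws $v$.

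**Step 4: bounding $\Gamma$.** Give this chain the state $(U,v,\xi_{a+1},\dots,\xi_b)$ and the measure $\gamma_a\otimes\mathcal N(0,I)$. Regard each $r_u=U_{i_u}^\top v+\xi_u$ as a function of the state. The two updates of round $s$ are then exact conditional redraws under this one measure. They condition on

$$(U_{-i_s},\,v,\,r_{a+1:s-1},\,\xi_{s:b})\qquad\text{and}\qquad(U,\,r_{a+1:s},\,\xi_{s+1:b}),$$

respectively. So Lemma 5 applies.

Write $\rho=\rho_a$. Let $g(v)\in[0,1]$ be $(2/\rho)$-Lipschitz, equal to $1$ for $|v-v^*|\le\rho/2$ and to $0$ for $|v-v^*|\ge\rho$. The updates of $U_i$ contribute no variance.

Call $U$ *good* if its smallest singular value is at least half that of $U^*$. For good $U$, the update of $v$ has covariance at most $(C/a)I$. The Gaussian Poincaré inequality then bounds the conditional variance of $g$ by $C/(a\rho^2)$ times the conditional probability that $|v-v^*|>\rho/2$. For other $U$, we bound the variance by the conditional probability that $|v-v^*|\le\eta$. The window has at most $a$ rounds, so

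$$\Gamma\le C\rho^{-2}\gamma_a(|v-v^*|>\rho/2)+2a\,\gamma_a(|v-v^*|\le\eta,\ U\text{ not good}).\tag{16}$$

Relative to the prior, the $v$-marginal of $\gamma_a$ has density

$$\psi(v)=\prod_i\varphi\big(\bar r_i(a);\hat u_i^\top v,\zeta_i\big),\qquad\zeta_i=v^\top\Sigma_iv+1/a_i.$$

On $\{|v-v^*|\le\eta\}$, (4) gives $\psi\le C\lambda^{N/2}$. Given such a $v$, Lemma 1 shows that $U$ is good except with probability $Ce^{-c\nu_a}$. Since $a\le\exp(C_2\eta^2\lambda')$ and $\eta$ is small, the second term of (16) is at most $e^{-c\lambda}$.

For the first term, let $h=|v-v^*|>\rho/2$. We have

$$\hat u_i^\top v-\bar r_i(a)=U_i^{*\top}(v-v^*)+O(\epsilon(1+h)).$$

Since $\epsilon/\rho$ is small and $U^*$ has rank $K$, the squares of these residuals sum to at least $ch^2$. The $\zeta_i$ are within constant factors of one another, and $\zeta_1\le C(1+h^2)/\lambda$ because $a\ge\delta\lambda$. Therefore

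$$\psi(v)\le C\zeta_1^{-N/2}e^{-ch^2/\zeta_1}\le Ch^{-N}e^{-ch^2/(2\zeta_1)}\le C\rho^{-N}e^{-c'\rho^2\lambda}.$$

Thus $\Gamma\le C_\theta e^{-c_4\rho_a^2\lambda}$, where $c_4$ does not depend on $B$ or $\theta$.

The right side of (15) is now at most

$$C_\theta\exp\big(\lambda\,[\,C\epsilon^2+C\rho_a^2/B-c_4\rho_a^2\,]\big).$$

Choose $B$ so that $C/B\le c_4/2$. Since $\epsilon\le\theta e^{B/\delta}\rho_a$, a small enough $\theta$ makes the sum over the windows counted in (12) equal to $o(1)$. This proves (6). ∎

### 4.4 Completing the proofs

*Proof of Theorem 1.* Apply Lemma 2, and then Lemma 3 for $k=K+1,\dots,m-1$. With probability at least $e^{-C_\theta n^2}$, PTS recommends items $1,\dots,m-1$ in turn and then item $m$. On this event $\tau=1+\sum_{j<m}t_j$, and with $\beta=c_2\eta_K^2$,

$$t_1=\dots=t_K=Nn,\qquad \exp(\beta t_{k-K+1})\le t_k\le\exp(t_{k-K+1})\quad(K<k<m).$$

For large $n$, the lower bound implies $\beta t_k/2\ge\exp(\beta t_{k-K+1}/2)$. Starting from $m-1$, it takes exactly $H$ subtractions of $K-1$ to reach an index at most $K$. Hence

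$$\exp^{(H)}(\beta Nn/2)<\tau\le m\exp^{(H)}(Nn).$$

Take $n=\lceil2x/\beta\rceil$. ∎

*Proof of Corollary 1.* Take $x=\log^{(H)}T$. On the event of Theorem 1, each of the first $T$ rounds costs at least $\Delta$. The next two claims follow because $e^{Cx^2}$ is eventually smaller than every positive power of $\exp(e^x)=\log^{(H-2)}T$.

If $N\ge K$, all $M$ items form a chain with positive prior probability. The Bayesian claims then follow from Fatou's lemma, applied to $CR(T)/T^{1-\varepsilon}$ for each $\varepsilon>0$ and to $CR(T)\log^{(H-2)}T/T$. ∎

**Remarks.** The two-sided bound on $\tau$ shows that the tower is a real time scale of PTS: on these runs the cold item is eventually recommended. We prove no upper bound on the total regret, which could be larger still.

The result is asymptotic, and the constants from the proof are very large. It does not conflict with the good finite-horizon performance reported in [1]. We do not treat the variant PTS-B, which also samples a prior variance.

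## 5 Rank One

The logarithmic bound in [1] concerns positive rank-one matrices. On those matrices, the algorithm of Section 3 can be trapped permanently by a sign.

**Theorem 2.** *Let $K=1$ and $D\ge1$. Suppose that $U_i^*>0$ for all $i$ and that $0<V_1^*<\max_jV_j^*$. With positive probability, PTS recommends item 1 in every round. Hence $CR(T)=\Omega(T)$, and the Bayesian regret at rank one is $\Omega(T)$ whenever $M\ge2$.*

*Proof.* Require every particle to start with $v=V_1>0$ and all other item features negative. Item 1 then wins as long as $v$ and $\tilde U$ stay positive.

Consider the forced process for item 1, with $\mu_i=R_{i1}$. Fix users and ratings in $\mathcal A$, taking $\epsilon<\min_i\mu_i/2$. Write each feature draw as its mean plus its standard deviation times a standard normal $Z$. Fix a large $s_0$. With positive probability, all draws before the $v$-draws of round $s_0$ lie in $[1,2]$, and every later draw, in round $s$, has $|Z|\le s^{1/6}$.

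On this event we prove the following for $s\ge s_0$. In every particle, just before $v$ is drawn in round $s$, all ratios $\mu_j/U_j$ lie in $I_s=[s^{-2/5},s^{2/5}]$. This holds at $s_0$.

Suppose it holds at $s$. Put $G=\sum_js_jU_j^2$ and $q=\sum_js_jU_j\mu_j/G$. Then $q$ is a weighted average of the ratios, so $q\in I_s$. Also $q=\Theta(1/\max_jU_j)$, and so $G=\Theta(s/q^2)$. The Gaussian update formulas give

$$v=\frac{q\,(1+O(s^{-1/3}))}{1+\Theta(q^2/s)}>0.$$

Let $U'$ be a draw of $\tilde U$ or $U_i$ from this particle in the next round. The same formulas give

$$\frac{\mu_i}{U'}=q\cdot\frac{1+\Theta(1/(sq^2))}{1+\Theta(q^2/s)}\,\big(1+O(s^{-1/3})\big).$$

The factor multiplying $q$ lies in $[1/2,2]$. Since $s^{-1/5}$ dominates $s^{-1/3}$, the factor is at least $1$ when $q\le2s^{-2/5}$ and at most $1$ when $q\ge s^{2/5}/2$. In every case $\mu_i/U'\in I_s\subset I_{s+1}$, whichever parents are selected. This completes the induction and shows that $\tilde U>0$ in every round.

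For the Bayesian claim, note that the hypotheses have positive prior probability. ∎

## 6 Related Work

The bound of Kawale et al. [1] applies the analysis of Gopalan et al. [10] to exact sampling on a finite grid. Katariya et al. [11] point out that it concerns a computationally inefficient variant. Our theorems do not contradict it, but they show that it does not transfer to the efficient algorithm.

The closest analysis of a particle method is by Zhou et al. [12]. They study static particles, which can be inconsistent when they miss the true parameter. Their analysis does not cover resample-move filters [3] such as the one in [1]. Phan et al. [13] construct approximate posteriors that have small divergence from the truth and still cause linear regret. Those approximations are designed for the lower bound, whereas ours arise from running a given filter. Mazumdar et al. [14] obtain logarithmic regret for Langevin approximations under strong log-concavity, which fails for matrix factorization. Zhang and Combes [15] show that exact Thompson sampling can wait exponentially long in combinatorial bandits. De et al. [16] study how the symmetries of matrix factorization hamper offline MCMC.

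Several of our tools are borrowed. The projection inequality behind Lemma 5 is Gao's [5], and O'Donnell and Venkateswaran [6] give a short proof of it. Kwon [17] notes that such bounds apply to Gibbs updates, in the context of spectral gaps. Formula (11) is standard [7]. The chain that generates its own ratings is similar to Geweke's successive-conditional simulator [9].

## 7 Conclusion

Moving only the recommended item makes PTS cheap, but it lets abandoned items suppress the exploration of new ones. The effect compounds along any set of items that all users rank alike. With $N\ge K$ users and $M\ge2K+1$ items, no fixed number of particles gives Bayesian regret $O(T^{1-\varepsilon})$ for any $\varepsilon>0$.

Two questions remain open. One is whether the regret is $o(T)$ for $K\ge2$. The other is whether also moving one random item per round, which breaks our construction, restores a polynomial rate.
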